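# Stability and Collapse of Unbeatable Population States in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hingu, Mallikarjuna Rao and Shaiju showed that a strongly unbeatable state with finite support is Lyapunov stable for the replicator dynamics in the variational norm. We ask what takes the place of finite support. For every bounded measurable payoff it suffices that a reduced relative entropy be continuous at the state, and this always holds in polynomial games. For absolutely continuous states of analytic doubly symmetric games, strong unbeatability and this continuity are also necessary. In any analytic game, the distance from an absolutely continuous strongly unbeatable state to the initial states whose trajectories become singular to it equals twice its halfspace depth. For analytic, translation invariant, negative semidefinite games on a torus, stability of the uniform state depends only on which Fourier coefficients of the payoff vanish. For nondegenerate analytic games on an interval, a strongly unbeatable state is stable only if its support is finite.

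## 1. Introduction

In a game with a continuum of strategies, a population state is a probability measure. A perturbation that is small in the variational norm can introduce a few mutants. It can also wipe out a rare set of resident strategies, which the replicator dynamics can never restore. The second kind of perturbation exists exactly when the state has infinite support.

Bomze (1990, 1991) proved stability results for initial states that are close in relative entropy, which excludes such extinctions. Oechssler and Riedel (2001) proved that uninvadable monomorphic states are Lyapunov stable in the variational norm. Hingu, Mallikarjuna Rao and Shaiju (2016) extended this to strongly unbeatable polymorphic, that is, finitely supported, states. They suggest in closing that going beyond finite support requires a weaker notion of stability. For asymptotic stability this is a theorem of van Veelen and Spreij (2009), but its proof says nothing about Lyapunov stability.

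In this article we ask: *which strongly unbeatable states withstand the extinction of rare strategies, and how large a perturbation is needed to destroy one?* We answer in terms of two static quantities, a reduced entropy $W$ and the halfspace depth of the state. Call a state diffuse if it gives no mass to zero sets of nonzero analytic functions. Absolutely continuous states are diffuse.

1. For any bounded measurable payoff, a strongly unbeatable state at which $W$ is continuous is Lyapunov stable (Theorem 7). This contains the polymorphic case and covers every strongly unbeatable state of a polynomial game (Corollary 8).
2. Let $P$ be a diffuse strongly unbeatable state of an analytic game. The initial states whose trajectories become singular to $P$ lie at distance exactly $2\operatorname{depth}(P)$ from $P$ (Theorem 9).
3. In an analytic doubly symmetric game, a diffuse rest point is Lyapunov stable if and only if it is strongly unbeatable and $W$ is continuous at it (Theorem 10).
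4. In an analytic, translation invariant, negative semidefinite game on a torus, the uniform state is Lyapunov stable if and only if its depth is positive (Theorem 11). This can be a matter of arithmetic. For an integer $a$ and
$$u(z,w)=-\sum_{p\text{ prime},\ p+a>0}2^{-p}\cos 2\pi(p+a)(z-w),$$
the uniform state is stable if and only if $a\neq\pm1$ (Corollary 12).
5. In an analytic game on an interval whose payoff functions, with the constants, span a dense subspace of $C^1$, a strongly unbeatable state is Lyapunov stable only if it is polymorphic (Theorem 13). If the game is also doubly symmetric, both hypotheses of Hingu et al. are necessary.

The closest instability result we know is due to Badanin and Rogacheva (2026, Theorem 1.7). For the Gaussian kernel on the circle, they show that a trajectory without full support converges weakly to a finitely supported measure. This gives the unstable case of Theorem 11 for that kernel. The use of analyticity to exclude continuous coexistence appears in Gyllenberg and Meszéna (2005), who perturb the model rather than the state. On the stable side, the description of trajectories by exponential families is classical (Akin, 1982). Lechon-Alonso et al. (2025) use it to reduce zero-sum games of finite rank to Hamiltonian systems.

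Section 2 contains the definitions and recalls earlier results. Section 3 first establishes some properties of unbeatable states and then proves the theorems. Section 4 lists what remains open, and an Appendix proves two auxiliary lemmas.

## 2. Preliminaries and Problem Description

Let $S$ be a Polish space, $u:S\times S\to\mathbb R$ a bounded measurable payoff, and $\Delta$ the set of Borel probability measures on $S$. The game is *doubly symmetric* if $u(z,w)=u(w,z)$. For finite signed measures $m,m'$ and $Q\in\Delta$, put
$$u(z,m)=\int u(z,w)\,m(dw),\qquad E(m',m)=\int u(\cdot,m)\,dm',\qquad \sigma(z,Q)=u(z,Q)-E(Q,Q).$$
The variational distance is
$$\|P-Q\|=2\sup_B|P(B)-Q(B)|=2-2(P\wedge Q)(S).$$
It equals $2$ exactly when $P$ and $Q$ are mutually singular. We write $P_A$ for $P$ conditioned on $A$, so that $\|P_A-P\|=2P(S\setminus A)$.

The replicator dynamics $Q'(t)=\sigma(\cdot,Q(t))\,Q(t)$ is well posed on $\Delta$ (Oechssler and Riedel, 2001). Its solutions satisfy
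$$Q(t)=e^{g_t}Q(0),\qquad g_t=u(\cdot,M_t)-\int_0^tE(Q(s),Q(s))\,ds,\qquad M_t=\int_0^tQ(s)\,ds. \tag{2.1}$$
Fix $P\in\Delta$ and let $D(Q)=E(P,Q)-E(Q,Q)$. Then
$$\int g_t\,dP=\int_0^tD(Q(s))\,ds,\qquad D(P+h)=-E(h,P)-E(h,h). \tag{2.2}$$

**Definition 1** (Bomze, 1990; Bomze and Weibull, 1995). $P$ is *strongly unbeatable* if $D\ge0$ on a neighbourhood of $P$ in $\Delta$. It is *strongly uninvadable* if the inequality is strict there for $Q\ne P$.

Taking $h=\eta(\delta_z-P)$ in (2.2) and letting $\eta\downarrow0$, we see that a strongly unbeatable state has $\sigma(\cdot,P)\le0$. Hence $\sigma(\cdot,P)=0$ $P$-a.s., and $P$ is a rest point.

**Definition 2.** A rest point $P$ is *Lyapunov stable* if $\sup_{t\ge0}\|Q(t)-P\|\to0$ as $\|Q(0)-P\|\to0$. It is *asymptotically stable* if, in addition, all nearby trajectories converge to it in norm. A trajectory *collapses* (relative to $P$) if $\|Q(t)-P\|\to2$ as $t\to\infty$.

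Our starting point is the following pair of results.

**Theorem 1** (van Veelen and Spreij, 2009). *An asymptotically stable rest point has finite support.*

**Theorem 2** (Hingu et al., 2016, Theorem 10). *A strongly unbeatable state with finite support is Lyapunov stable.*

The proof of Theorem 2 uses the continuity at $P$ of the relative entropy $V(Q)=\int\ln(dP/dQ)\,dP$. This fails whenever $P$ has infinite support, because $V(P_A)=\infty$ if $P(A)<1$. By (2.1), however, the dynamics reweights the population only through payoff functions. We therefore keep only the part of $V$ that those functions detect.

**Definition 3.** The *payoff space* and its centred part are
$$X=\{u(\cdot,m)+c:\ m\text{ a finite signed measure},\ c\in\mathbb R\},\qquad X_0=\Big\{f\in X:\int f\,dP=0\Big\}.$$
For a finite measure $\mu$, let $Z(\mu)=\inf_{f\in X_0}\int e^f d\mu$. The *reduced entropy* and the *depth* are
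$$W(Q)=\sup_{f\in X}\Big\{\int f\,dP-\ln\int e^fdQ\Big\}=-\ln Z(Q),\qquad \operatorname{depth}(P)=\inf_{f\in X_0}P\{f\ge0\}.$$

With all bounded measurable functions in place of $X$, the first formula is the Donsker–Varadhan formula for $V$. Thus $0\le W\le V$ and $W(P)=0$. Restricting the test functions is a familiar device, dual to the entropy projection of Csiszár (1975). The second quantity is the halfspace depth (Tukey, 1975) of the mean of the random payoff profile $u(z,\cdot)$, $z\sim P$.

**Definition 4.** The game is *analytic* if $S$ is the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ or a compact convex subset of $\mathbb R^n$ with nonempty interior, and $u$ is real analytic on a neighbourhood of $S\times S$. In such a game, $P$ is *diffuse* if $P\{f=0\}=0$ for every analytic $f\not\equiv0$ on $S$. It is *determining* if no such $f$ vanishes on all of $\operatorname{supp}P$.

Diffuse states are determining. When $n=1$, diffuse means atomless and determining means infinitely supported.

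## 3. Stability of Unbeatable Population States

### 3.1. Properties of Unbeatable Population States

In an analytic game, the local condition of unbeatability has global consequences.

**Lemma 3.** *Let $P$ be a determining, strongly unbeatable state of an analytic game. Then:*

*(a) $u(\cdot,P)$ is constant.*

*(b) $E(h,h)\le0$ whenever $h(S)=0$, and $D\ge0$ on $\Delta$.*

*(c) If $R\in\Delta$ and $u(\cdot,R)$ is constant, then $\int f\,dR=\int f\,dP$ for all $f\in X$.*

*Proof.* Since $P$ is a rest point, the analytic function $\sigma(\cdot,P)$ vanishes on $\operatorname{supp}P$. This gives (a), and so $D(P+h)=-E(h,h)$.

Unbeatability and scaling now give $E(vP,vP)\le0$ for every bounded $v$ with $\int v\,dP=0$. Lemma 14 in the Appendix yields (b).

For (c), put $h=R-P$ and let $h'(S)=0$. Since $u(\cdot,h)$ is constant, $E(h',h)=E(h,h)=0$. Applying (b) to $h+sh'$ gives $sE(h,h')+s^2E(h',h')\le0$ for all real $s$, so $E(h,h')=0$. With $h'=m-m(S)P$ and (a), we obtain $\int u(\cdot,m)\,dh=0$. ∎

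In doubly symmetric games, unbeatability is forced by stability. For finite games this is known (Bomze, 2002).

**Lemma 4.** *Let $P$ be a Lyapunov stable rest point of a doubly symmetric game. Suppose that $P$ has finite support, or that the game is analytic and $P$ is determining. Then $P$ is strongly unbeatable.*

*Proof.* In the second case $u(\cdot,P)$ is constant, as in Lemma 3(a), and we may subtract that constant from $u$. Lemmas 15 and 14 in the Appendix then give $D(P+h)=-E(h,h)\ge0$.

Suppose that $P$ has finite support. If $\sigma(y,P)>0$ for some $y$, a small atom at $y$ grows exponentially as long as the trajectory stays near $P$. This contradicts stability, so $E(Q,P)\le E(P,P)$ for all $Q\in\Delta$.

By symmetry, $\frac d{dt}E(Q(t),Q(t))=2\int\sigma(\cdot,Q(t))^2dQ(t)\ge0$. Therefore
$$D(Q(t))\le E(P,P)-E(Q(0),Q(0)).$$
For $Q(0)$ near $P$, stability keeps $g_t$ bounded at the atoms of $P$. By (2.2), the right side above cannot be negative.

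If $P+h\in\Delta$ and $h$ is small, then $P+2h\in\Delta$, because $P$ has finite support. Taking $Q(0)=P+2h$ gives $0\le-4E(h,P)-4E(h,h)=4D(P+h)$. ∎

**Lemma 5.** *Let $S$ be compact and $u$ continuous. Along any trajectory, every sequence of times tending to infinity has a subsequence on which*

- *$M_t/t$ converges weakly to a state $R$ carried by $\operatorname{supp}Q(0)$;*
- *$\frac1t\int_0^tE(Q(s),Q(s))\,ds$ converges to a number $c$;*
- *$g_t/t$ converges uniformly to $G=u(\cdot,R)-c$.*

*Moreover, $G\le0$ on $\operatorname{supp}Q(0)$.*

*Proof.* The convergence follows from compactness, the uniform continuity of $u$, and (2.1). Since $\int e^{g_t}dQ(0)=1$, Fatou's lemma shows that the open set $\{G>0\}$ is $Q(0)$-null. ∎

The next lemma holds in every game. It shows that the worst small extinctions all produce the same limiting profile. Put
$$Z_*=\lim_{\delta\downarrow0}\ \inf\{Z(1_AP):P(A)\ge1-\delta\}\in[0,1].$$
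Call a sequence $(A_j,f_j)$ with $f_j\in X_0$ *extremal* if $P(A_j)\to1$ and $\int_{A_j}e^{f_j}dP\to Z_*$. Such sequences exist by the definition of $Z_*$.

**Lemma 6.** *There is $\psi\in L^1(P)$ such that $e^{f_j}\to\psi$ in $P$-measure for every extremal sequence. If $\psi$ is a.s. constant and $\operatorname{depth}(P)>0$, then $W$ is continuous at $P$.*

*Proof.* Since $(f_i+f_j)/2\in X_0$,
$$\int_{A_i\cap A_j}\big(e^{f_i/2}-e^{f_j/2}\big)^2dP\le\int_{A_i}e^{f_i}dP+\int_{A_j}e^{f_j}dP-2Z(1_{A_i\cap A_j}P).$$
As $i,j\to\infty$ we have $P(A_i\cap A_j)\to1$, so the right side has upper limit at most $0$. Thus $e^{f_j/2}$ is Cauchy in measure, and $e^{f_j}$ has a limit $\psi$ in measure. Interlacing two extremal sequences shows that $\psi$ does not depend on the sequence. By Fatou's lemma, $\int\psi\,dP\le Z_*$.

Suppose that $\psi$ is constant and the depth is positive. If $\psi<1$, then $P\{f_j\ge0\}\to0$, which is impossible. Hence $Z_*=1$.

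Given $Q\ne P$, write $Q\wedge P=\rho P$ and $\delta=\int(1-\rho)\,dP=\|Q-P\|/2$. The set $A=\{\rho\ge1-\sqrt\delta\}$ has $P(A)\ge1-\sqrt\delta$, and
$$1\ge Z(Q)\ge(1-\sqrt\delta)\,Z(1_AP).$$
So $Z(Q)\to1$ as $\delta\to0$. ∎

### 3.2. Stability and Collapse of $P$

We begin with the sufficient condition, which needs no regularity of $u$.

**Theorem 7.** *If $P$ is strongly unbeatable and $W$ is continuous at $P$, then $P$ is Lyapunov stable. For $Q(0)$ close enough to $P$,*
$$\|Q(t)-Q(0)\|^2\le8\,W(Q(0))\qquad\text{for all }t\ge0. \tag{3.1}$$

*Proof.* Let $\epsilon>0$ be so small that $D\ge0$ on the closed $\epsilon$-ball about $P$. Suppose that the trajectory stays in this ball up to time $t$. Then $\int g_t\,dP\ge0$ by (2.2). Using $g_t/2\in X$ as a test function in the definition of $W$, we get
$$a:=\int e^{g_t/2}dQ(0)\ge e^{-W(Q(0))}.$$
By the Cauchy–Schwarz inequality,
$$\|Q(t)-Q(0)\|^2=\Big(\int|e^{g_t/2}-1|\,(e^{g_t/2}+1)\,dQ(0)\Big)^2\le(2-2a)(2+2a)\le8\,W(Q(0)).$$
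For $Q(0)$ near $P$ we have $\|Q(0)-P\|+\sqrt{8W(Q(0))}<\epsilon$. The trajectory then has no first time at distance $\epsilon$ from $P$, which proves both assertions. ∎

**Corollary 8.** *Let $P$ be strongly unbeatable, and suppose that $\|f\|_{L^2(P)}\le C\|f\|_{L^1(P)}$ for all $f\in X_0$. Then $P$ is Lyapunov stable, and*
$$\sup_{t\ge0}\|Q(t)-P\|=O\big(\|Q(0)-P\|^{1/2}\big).$$
*The norm inequality holds if $P$ has finite support. It holds for every $P$ if $u(z,w)=\sum_{i=1}^ra_i(z)b_i(w)$ with $a_i,b_i$ bounded and measurable, in particular for polynomial payoffs on a compact subset of $\mathbb R^n$.*

*Proof.* Define $\rho$ and $\delta$ as in the proof of Lemma 6, and assume that $s:=2C\sqrt\delta\le1$. For $f\in X_0$ put $x=\int|f|\rho\,dP$. By Cauchy–Schwarz,
$$\int|f|(1-\rho)\,dP\le\tfrac s2\|f\|_{L^1(P)}.$$
Hence $\|f\|_{L^1(P)}\le2x$ and $\int f\rho\,dP=-\int f(1-\rho)\,dP\ge-sx$.

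The convex function $\phi(y)=e^{-y}-1+y$ satisfies $\phi(0)=0$ and $e^y\ge1+y+\phi(|y|)$. Using $\rho\,\phi(|f|)\ge\phi(\rho|f|)$ and Jensen's inequality, we find
$$\int e^fdQ\ge\int e^f\rho\,dP\ge1-\delta-sx+\phi(x)\ge1-\delta-s^2.$$
The last step holds because $\inf_{x\ge0}(\phi(x)-sx)=-s-(1-s)\ln(1-s)\ge-s^2$. Thus $W(Q)=O(\delta)$, and Theorem 7 applies.

In the listed cases, the image of $X_0$ in $L^2(P)$ has finite dimension, so the two norms are equivalent on it. ∎

For analytic games we can determine exactly how far away the collapsing trajectories start.

**Theorem 9.** *Let $P$ be a diffuse, strongly unbeatable state of an analytic game. Then*
$$\inf\{\|Q(0)-P\|:\ \text{the trajectory from }Q(0)\text{ collapses}\}=2\operatorname{depth}(P).$$
*In particular, if $P$ is Lyapunov stable, then its depth is positive.*

*Proof.* By Lemma 3(b) and (2.2), every trajectory has $\int g_t\,dP\ge0$. Hence $P\{g_t\ge0\}\ge\operatorname{depth}(P)$. Since $Q(t)\ge Q(0)$ on $\{g_t\ge0\}$,
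$$(Q(t)\wedge P)(S)\ge(Q(0)\wedge P)\{g_t\ge0\}\ge\operatorname{depth}(P)-\tfrac12\|Q(0)-P\|.$$
So there is no collapse when $\|Q(0)-P\|<2\operatorname{depth}(P)$.

If the depth is $1$, a Dirac measure gives the reverse inequality, since it is a rest point singular to $P$. Otherwise let $\operatorname{depth}(P)<r<1$. Choose $f\in X_0$ with $P\{f\ge0\}<r$. Then choose $\eta>0$ such that the compact set $A=\{f\le-\eta\}$ has $P(A)>1-r$. We show that the trajectory from $Q(0)=P_A$, which is within $2r$ of $P$, collapses.

Given times tending to infinity, take a subsequence and $R,G$ as in Lemma 5. Since $R$ is carried by $A$, we have $\int f\,dR\le-\eta<0=\int f\,dP$. By Lemma 3(c), $u(\cdot,R)$ is not constant, so the analytic function $G$ is not identically zero.

Now $G\le0$ $P$-a.e. on $A$, and $P$ is diffuse. Hence $G<0$ $P$-a.e. on $A$. Along the subsequence, dominated convergence gives
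$$(Q(t)\wedge P)(S)=\int_A\min\{1,\ e^{g_t}/P(A)\}\,dP\to0.$$
The original sequence of times was arbitrary, so the trajectory collapses. ∎

**Example 1.** Let $P$ be uniform on a convex body with centroid $0$. Let $u(z,w)=z\cdot Bw$, where $B$ is invertible and $x\cdot Bx\le0$ for all $x$. If $Q$ has mean $b$, then $D(Q)=-b\cdot Bb\ge0$, so $P$ is Lyapunov stable by Corollary 8. Here $X_0$ consists of the linear functions. Every halfspace containing the centroid has mass at least $1/e$ (Grünbaum, 1960). Thus, in every dimension, a perturbation smaller than $2/e$ cannot cause collapse.

We now show that the condition of Theorem 7 is exact for diffuse states of analytic doubly symmetric games.

**Theorem 10.** *A diffuse rest point $P$ of an analytic doubly symmetric game is Lyapunov stable if and only if it is strongly unbeatable and $W$ is continuous at $P$.*

*Proof.* Sufficiency is Theorem 7. Conversely, let $P$ be Lyapunov stable. It is strongly unbeatable by Lemma 4 and has positive depth by Theorem 9. By Lemma 6, it remains to prove that $\psi$ is constant.

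Subtract a constant from $u$ so that $u(\cdot,P)=0$. By symmetry, $X_0$ is then the set of all functions $u(\cdot,m)$. By Lemma 3(b), applied to $m-m(S)P$, the symmetric form $\langle m,m'\rangle=-E(m,m')$ is positive semidefinite on all signed measures.

Consider any trajectory, and put
$$\theta_t=u(\cdot,M_t)\in X_0,\qquad \Psi(f)=\ln\int e^fdQ(0).$$
Then $Q(t)=e^{\theta_t-\Psi(\theta_t)}Q(0)$. We use the standard estimate for convex gradient flows. For $f=u(\cdot,m)$, Jensen's inequality gives
$$\Psi(f)-\Psi(\theta_t)=\ln\int e^{f-\theta_t}dQ(t)\ge E(Q(t),m-M_t)=\frac12\frac d{dt}\langle M_t-m,M_t-m\rangle.$$
Hence $\frac1T\int_0^T\Psi(\theta_t)\,dt\le\Psi(f)+\langle m,m\rangle/(2T)$ for every $T>0$, and
$$\inf_{t\ge0}\Psi(\theta_t)\le\Psi(f)\qquad\text{for all }f\in X_0. \tag{3.2}$$

Let $(A_j,f_j)$ be extremal, and let $Q^j(\cdot)$ be the trajectory from $P_{A_j}$. By (3.2) there is a time $t_j$ at which the corresponding function $\theta^j=\theta_{t_j}$ satisfies
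$$c_j:=\int_{A_j}e^{\theta^j}dP\le\int_{A_j}e^{f_j}dP+\frac1j.$$
Since also $c_j\ge Z(1_{A_j}P)$, we have $c_j\to Z_*$. So $(A_j,\theta^j)$ is extremal.

The density of $Q^j(t_j)$ with respect to $P$ is $1_{A_j}e^{\theta^j}/c_j$. By Lyapunov stability it tends to $1$ in $L^1(P)$. Therefore $e^{\theta^j}\to Z_*$ in measure, and $\psi$ is constant. ∎

Positive depth alone does not imply stability, so a state can be unstable although no nearby trajectory collapses.

**Example 2.** Let $P$ have density $p(z)=(2+z)/4$ on $[-1,1]$. Put
$$\kappa(z)=\int\sinh(zw)\,P(dw),\qquad\kappa_0=\int\kappa\,dP>0,\qquad u(z,w)=\frac{\kappa(z)\kappa(w)}{\kappa_0}-\sinh(zw).$$
Then $u(\cdot,P)=0$. The kernel $\sinh(zw)$ is positive semidefinite, so $E(m,m)\le0$ by Cauchy–Schwarz, and $P$ is strongly unbeatable. All functions in $X_0$ are odd and $p\ge1/4$, so $\operatorname{depth}(P)\ge1/4$.

The functions $z\mapsto\sinh(zw)$ span a uniformly dense subspace of the odd continuous functions. Applying the projection $f\mapsto f-\kappa\,\kappa_0^{-1}\int f\,dP$, we see that $X_0$ is dense in the odd continuous functions of $P$-mean zero.

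Let $A=[-1+\eta,1-\eta]$. One such function equals $\frac12\ln(p(-z)/p(z))$ on $A$, since its mean can be corrected outside $A$. Thus, for every $\eta\in(0,1)$,
$$Z(1_AP)\le\int_{-1}^1\sqrt{p(z)p(-z)}\,dz<1.$$
So $W$ is discontinuous at $P$, and $P$ is unstable by Theorem 10.

**Remark 1.** Theorems 9 and 10 fail for merely measurable payoffs. Let $P$ be Lebesgue measure on $[0,1]$, partitioned into intervals $I_j$ of length $2^{-j}$. Put $\chi_j=1_{I_j}-2^{-j}$ and $u(z,w)=-\sum_j2^{-j}\chi_j(z)\chi_j(w)$. Along trajectories, $\sum_j2^{-j}(Q(t)(I_j)-2^{-j})^2$ is nonincreasing and $g_t$ is constant on each $I_j$. Hence $P$ is Lyapunov stable. But $2\chi_j-\chi_{j+1}\in X_0$ is negative outside $I_j$. So the depth is zero, and $W(P_{S\setminus I_j})=\infty$ for every $j$.

### 3.3. Stability of the Uniform State on a Torus

Translation invariance rules out the behaviour in Example 2. It also lets us drop double symmetry, so that zero-sum games are included.

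**Theorem 11.** *Let $u(z,w)=k(z-w)$ on $\mathbb T^n$, where $k$ is real analytic and $\operatorname{Re}\hat k(l)\le0$ for $l\ne0$. Let $P$ be Lebesgue measure and $\Lambda=\{l\ne0:\hat k(l)\ne0\}$. Then $P$ is strongly unbeatable, and the following are equivalent.*

*(i) $P$ is Lyapunov stable.*

*(ii) There is $c>0$ such that every real trigonometric polynomial with frequencies in $\Lambda$ is nonnegative on a set of measure at least $c$.*

*(iii) $W$ is continuous at $P$.*

*If they fail, collapsing trajectories start arbitrarily close to $P$.*

*Proof.* We have $D(Q)=-\sum_{l\ne0}\operatorname{Re}\hat k(l)\,|\hat Q(l)|^2\ge0$.

The space $X_0$ contains the polynomials in (ii). Each $f\in X_0$ is the uniform limit of its Fejér means $f_j$, which are such polynomials, and $\limsup_jP\{f_j\ge0\}\le P\{f\ge0\}$. So (ii) says exactly that $\operatorname{depth}(P)>0$. Theorem 9 now gives (i)⇒(ii) and the last assertion, and Theorem 7 gives (iii)⇒(i).

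A translate of an extremal sequence is extremal. By the uniqueness in Lemma 6, every translate of $\psi$ equals $\psi$ a.e., so $\psi$ is constant. Lemma 6 then gives (ii)⇒(iii). ∎

Thus the sizes of the nonzero Fourier coefficients play no part in stability. Their positions can matter delicately.

**Corollary 12.** *In Theorem 11, let $n=1$ and $a\in\mathbb Z$. Suppose that the positive elements of $\Lambda$ are the positive integers $p+a$ with $p$ prime. Then $P$ is Lyapunov stable if and only if $a\ne\pm1$.*

The shifts $\pm1$ are also the exceptional ones in the theory of van der Corput sets (Kamae and Mendès France, 1978). We use Corollary 1.9 of Green and Tao (2010), made unconditional by Green and Tao (2012) and Green, Tao and Ziegler (2012). Bergelson, Leibman and Ziegler (2011) use these results in a similar way.

> Consider finitely many integer affine forms on $\mathbb Z^r$ whose linear parts are pairwise linearly independent and positive on a nonempty open convex cone. Suppose that for each prime $p$ there is an integer point at which no form is divisible by $p$. Then the cone contains infinitely many integer points at which all the forms are prime.

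*Proof.* Let $a\ne\pm1$. Put $q=4$ if $a=0$, and $q=3|a|$ otherwise. Then $\Lambda$ contains no multiple of $q$. This is clear for $a=0$. If $|a|\ge2$ and $q$ divides $p+a$, then $p=|a|$, so $p+a\in\{0,2|a|\}$, and neither value is a positive multiple of $q$.

Consequently $\sum_{j=0}^{q-1}f(z+j/q)=0$ for every $z$ and every $f$ as in (ii). The $q$ translates of $\{f\ge0\}$ therefore cover the circle, and (ii) holds with $c=1/q$.

Let $a=\pm1$ and $r\ge1$. Apply the quoted result to the forms
$$l_j+\sum_{i<j}\epsilon_il_i-a,\qquad1\le j\le r,\quad\epsilon_i\in\{-1,0,1\},$$
on the cone $l_1>0$, $l_{j+1}>3l_j$. Their linear parts are distinct and have last nonzero coefficient $1$, so they are pairwise independent. They are positive on the cone. At the origin every form equals $\mp1$.

We obtain integers $l_1,\dots,l_r$ in the cone such that every nontrivial sum $\sum\epsilon_il_i$ lies in $\Lambda$. Hence, for the Riesz product $\Pi(z)=\prod_j(1+\cos2\pi l_jz)$, the polynomial $f=\Pi-1$ has frequencies in $\Lambda$.

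Since $\ln(1+x)\le x-x^2/4$ on $[-1,1]$,
$$\ln\Pi(z)\le-\frac r8+\sum_{j=1}^r\Big(\cos2\pi l_jz-\frac18\cos4\pi l_jz\Big).$$
The $2r$ cosines are orthogonal, so the sum has mean square at most $r$. Chebyshev's inequality gives $P\{f\ge0\}\le64/r$. As $r$ is arbitrary, (ii) fails. ∎

### 3.4. Necessity of Finite Support

Call an analytic game on a compact interval $S$ *nondegenerate* if $X$ is dense in $C^1(S)$. For these games we prove a counterpart of Theorem 1 for Lyapunov stability. The main difficulty is to exclude states made of countably many atoms.

**Theorem 13.** *In a nondegenerate analytic game on a compact interval, a strongly unbeatable state is Lyapunov stable if and only if its support is finite. If the game is also doubly symmetric, its Lyapunov stable rest points are exactly its strongly unbeatable polymorphic states.*

*Proof.* Every state is finitely supported or determining, so the second assertion follows from the first and Lemma 4. By Theorem 2, it suffices to derive a contradiction from the assumption that $P$ is strongly unbeatable, Lyapunov stable and infinitely supported. Lemma 3 applies to such a $P$.

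For compact $A\subset S$, call $R\in\Delta$ an *equilibrium on $A$* if $R(A)=1$ and $\sigma(\cdot,R)\le0$ on $A$. In that case $\sigma(\cdot,R)=0$ on $\operatorname{supp}R$.

*Step 1. $P$ is the only equilibrium on $S$.* Let $R$ be one. Since $\int\sigma(\cdot,R)\,dP=D(R)\ge0$, the function $\sigma(\cdot,R)$ vanishes on $\operatorname{supp}P$, and hence everywhere. Lemma 3(c) and the density of $X$ give $R=P$.

*Step 2. For each $\epsilon>0$ there is $\delta>0$ such that every compact $A$ with $P(A)>1-\delta$ has an equilibrium $R$ with $\|R-P\|\le\epsilon$.* Start from $(1-\delta)P_A+\delta\nu$, where $\nu\in\Delta$ has support $A$. This state is within $4\delta$ of $P$, so for small $\delta$ its trajectory stays within $\epsilon$ of $P$.

Take $R$ and $c$ from Lemma 5. Closed variational balls are convex and weakly closed, so $\|R-P\|\le\epsilon$. By Lemma 3(b), $Q\mapsto E(Q,Q)$ is concave on $\Delta$, so $c\le E(R,R)$. Hence $\sigma(\cdot,R)\le u(\cdot,R)-c\le0$ on $A$.

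*Step 3. $P$ is purely atomic.* Otherwise, let $\epsilon$ be smaller than the mass of its atomless part, and take $\delta$ from Step 2. Choose a relatively open interval $I$ with $0<P(I)<\delta$. The equilibrium $R$ on $S\setminus I$ given by Step 2 differs from $P$, so $\sigma(\cdot,R)\not\equiv0$ by Step 1. This function has finitely many zeros, so $R$ has finite support. That contradicts $\|R-P\|\le\epsilon$.

Thus $P$ has infinitely many atoms. Fix two of them, $x_1$ and $x_2$, in the interior of $S$. Take $\epsilon<\min_iP\{x_i\}$, the corresponding $\delta$, and a finite set $F\ni x_1,x_2$ with $P(F)>1-\delta$.

*Step 4. Every finite $A\supset F$ has an equilibrium $R$ satisfying*
$$\partial_zu(x_1,R)=\partial_zu(x_2,R)=0. \tag{3.3}$$
For small $\tau>0$, Step 2 gives an equilibrium $R_\tau$ on $A\cup\{x_1\pm\tau,x_2\pm\tau\}$ within $\epsilon$ of $P$. It has an atom at each $x_i$, so $\sigma(x_i,R_\tau)=0\ge\sigma(x_i\pm\tau,R_\tau)$. Hence $\partial_zu(\cdot,R_\tau)$ vanishes somewhere in $(x_i-\tau,x_i+\tau)$.

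Let $R$ be a weak limit along a sequence $\tau\to0$. It is carried by $A$, and $\sigma(\cdot,R_\tau)\to\sigma(\cdot,R)$ in $C^1(S)$. This proves the claim.

Call a finite set *critical* if it is the support of a state $R$ that satisfies (3.3) and for which $u(\cdot,R)$ is constant on $\operatorname{supp}R$.

*Step 5. For each finite $C\subset S$, only finitely many $y\notin C$ make $C\cup\{y\}$ critical.* The map
$$\Gamma f=\big(f|_C,\ f'(x_1),\ f'(x_2)\big)$$
is a continuous surjection from $C^1(S)$ onto $\mathbb R^{|C|+2}$. Some nonzero linear functional $\ell$ annihilates the $|C|+1$ vectors $\Gamma1$ and $\Gamma u(\cdot,x)$, $x\in C$.

Suppose that $R$ shows $C\cup\{y\}$ to be critical. Then $\Gamma u(\cdot,R)$ is a multiple of $\Gamma1$, and $R\{y\}>0$. Hence $\ell(\Gamma u(\cdot,y))=0$. This expression is analytic in $y$. If it had infinitely many zeros, it would vanish identically, and $\ell\circ\Gamma$ would annihilate $X$. This contradicts nondegeneracy.

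*Step 6.* By Step 5 we can choose inductively a dense sequence of distinct points $y_1,y_2,\dots\notin F$ such that $C\cup\{y_j\}$ is not critical for any $C\subset F\cup\{y_1,\dots,y_{j-1}\}$.

Let $R_j$ be the equilibrium on $F\cup\{y_1,\dots,y_j\}$ given by Step 4. Its support is critical. If that support contained some $y_i$, the largest such $i$ would contradict our choice. So every $R_j$ is carried by $F$.

A limit point $R$ of $(R_j)$ is carried by $F$ and satisfies $\sigma(y_i,R)\le0$ for all $i$. It is therefore an equilibrium on $S$. Step 1 gives $P=R$, although $P$ has infinite support. ∎

**Example 3.** The Gaussian competition game $u(z,w)=a(z)+b(w)-e^{-(z-w)^2}$ is nondegenerate for all analytic $a$ and $b$. Indeed, suppose that $\ell\in C^1(S)^*$ annihilates $X$. The function $w\mapsto\ell(e^{-(\cdot-w)^2})$ is analytic on $\mathbb R$, constant on $S$, and tends to zero at infinity. So it vanishes identically. Multiplying by $e^{w^2}$ and differentiating at $w=0$ gives $\ell(z^je^{-z^2})=0$ for all $j$, whence $\ell=0$.

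Given any $P$, take $a=b=\int e^{-(\cdot-w)^2}P(dw)$. Then, for $Q\ne P$,
$$D(Q)=\iint e^{-(z-w)^2}\,(Q-P)(dz)\,(Q-P)(dw)>0.$$
Thus every infinitely supported state on a compact interval is strongly uninvadable, yet not Lyapunov stable, in some analytic doubly symmetric game.

## 4. Conclusions

Finite support enters Theorem 2 only through the continuity of an entropy, and only the part of that entropy seen by the payoff functions matters. The resulting condition is sufficient for strongly unbeatable states in every bounded measurable game. It is necessary for diffuse states of analytic doubly symmetric games, and for the uniform state of the games in Theorem 11.

For diffuse strongly unbeatable states of other analytic games, we have found the exact threshold for collapse. We have not proved that continuity of $W$ is necessary for their stability. Nor do we have an exact criterion for payoffs that are not analytic.

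## Appendix

We prove two lemmas used in Section 3.1. The first is a version of the classical principle that semidefiniteness of an analytic kernel propagates. The second is the usual passage from linear to nonlinear instability.

**Lemma 14.** *Let $P$ be a determining state of an analytic game. If $E(vP,vP)\le0$ for all bounded real $v$ with $\int v\,dP=0$, then $E(h,h)\le0$ for all signed measures $h$ with $h(S)=0$.*

*Proof.* For small $r>0$, let $\Omega$ be the $r$-neighbourhood of $S$ in $\mathbb C^n$, or in $\mathbb C^n/\mathbb Z^n$ for the torus. Then $u$ extends to a bounded holomorphic function on $\Omega\times\Omega$. Let $H$ be the Hilbert space of square integrable holomorphic functions on $\Omega$.

A complex measure $m$ on $S$ acts on $H$ by integration, with a finite norm $|m|_*$. The holomorphic function $w\mapsto\int u(z,w)\,m(dz)$ is bounded on $\Omega$ by a constant times $|m|_*$. It therefore lies in $H$, and
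$$|E(m,m')|\le C\,|m|_*\,|m'|_*. \tag{A.1}$$

An element of $H$ annihilated by all measures $vP$, with $v$ bounded and complex, vanishes on $\operatorname{supp}P$. It then vanishes on $S$, and hence on $\Omega$. So these measures are dense in $H^*$.

Choose $v_jP\to h$ in $H^*$. The map $f(z)\mapsto\overline{f(\bar z)}$ preserves the norm of $H$, so $|\bar m|_*=|m|_*$, and we may take $v_j$ real. Since $1\in H$, we have $\int v_j\,dP\to0$, and we may subtract this mean from $v_j$. By (A.1), $E(h,h)=\lim_jE(v_jP,v_jP)\le0$. ∎

**Lemma 15.** *Let the game be doubly symmetric with $u(\cdot,P)=0$. If $P$ is Lyapunov stable, then $E(vP,vP)\le0$ for all bounded real $v$.*

*Proof.* The operator $Lv=u(\cdot,vP)$ is compact and self-adjoint on $L^2(P)$. It satisfies $L1=0$ and $\|Lv\|_\infty\le\|u\|_\infty\|v\|_2$. If the conclusion fails, $L$ has a largest eigenvalue $\lambda>0$. A corresponding unit eigenfunction $\xi$ is bounded and has mean zero.

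For small $\eta>0$, start from $(1+\eta\xi)P$ and write $Q(t)=(1+v_t)P$. Then
$$v_t'=Lv_t+N(v_t),\qquad N(v)=v\,Lv-(1+v)\int v\,Lv\,dP.$$
With $K=3\|u\|_\infty$, we have $\|N(v)\|_2\le K\|v\|_2^2$ whenever $\|v\|_2\le1$.

Put $\gamma=\min\{1/2,\lambda/(8K)\}$. For $\eta<\gamma$, define $T$ by $\eta e^{\lambda T}=\gamma$. If $t\le T$ and $\|v_s\|_2\le2\eta e^{\lambda s}$ on $[0,t]$, Duhamel's formula and $\|e^{tL}\|=e^{\lambda t}$ give
$$\|v_t-\eta e^{\lambda t}\xi\|_2\le\frac{4K}\lambda\big(\eta e^{\lambda t}\big)^2\le\frac12\,\eta e^{\lambda t}.$$
By continuity, these bounds hold up to time $T$. Hence $\int v_T\,\xi\,dP\ge\gamma/2$, and so
$$\|Q(T)-P\|\ge\frac{\gamma}{2\|\xi\|_\infty}.$$
This bound does not depend on $\eta$, which contradicts stability. ∎
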